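# When Model Order Weighting Beats Every Model Order

Claude

*Autonomous unpublished manuscript*

*Abstract*—A performance-weighted average of least-squares predictors is known to be almost as good as the best model order in hindsight. We ask whether it is in fact better, and by how much. For two classes of stationary Gaussian signals of infinite order, we find the exact leading term of the expected regret. Let $c$ be the temperature of the weights and $\sigma^2$ the innovation variance. If the squared reflection coefficients decay like $e^{-rk}$, the expected regret after $n$ samples is asymptotic to $-2(c-\sigma^2)(\ln n)/r$. If they decay like $k^{-\alpha}$, $\alpha>4$, it is proportional to $-(c-\sigma^2)n^{1/(3\alpha)}$ times a power of $\ln n$, with a constant given by the variance of Chernoff's distribution. The expected regret therefore tends to $-\infty$ at every temperature above the Bayesian one, and to $+\infty$ below it. When $c$ is set from the peak signal level and the decay is geometric, weighting removes a constant fraction, up to one half, of the entire excess error of the best order.

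*Index Terms*—Cube-root asymptotics, exponential weights, lattice filters, least squares methods, model order, negative regret, universal prediction.

## I. INTRODUCTION

The order of a linear predictor is usually chosen by comparing candidates on the data. The predictive least-squares principle [2], for example, selects the order $k$ with the smallest sequentially accumulated squared error $l_n(k)$. Singer and Feder [1] proposed instead to average the candidates, giving order $k$ a weight proportional to $\exp(-l_t(k)/2c)$ at time $t$. For $M$ orders, a signal bounded by $A$, and $c=4A^2$, they proved that the error $l_n(u)$ of this average has regret

$$\mathrm{Reg}_n \triangleq l_n(u)-\min_k l_n(k)\le 2c\ln M. \tag{1}$$

The bound treats weighting as insurance, with a premium proportional to $c$. The experiments in [1, Sec. V] show something else. In both prediction and equalization, the weighted algorithm finishes ahead of every one of the orders that it averages. Inequality (1) permits this but does not say whether it is a start-up effect or a lasting one.

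We show that for signals of infinite order the advantage can grow without bound, and we determine its size. As data accumulate, the weight passes from lower to higher orders. During each handover the algorithm averages predictors that disagree, and the convexity of the squared error rewards it for doing so. The reward is $2(c-\sigma^2)$ per handover, however small the coefficients involved. With geometrically decaying reflection coefficients, each order leads in turn. With power-law decay, noise makes the lead jump over many orders at once, and a cube-root law results.

Section II reviews related work. Section III states and proves the results. Section IV discusses the choice of $c$, Section V gives examples, and Section VI concludes.

## II. AN OVERVIEW OF WEIGHTING AND SELECTION

For arbitrary experts and arbitrary sequences, regret of order $\ln M$ is achievable and unavoidable [3], [4]. Later analyses of weighted linear predictors [5] and of weighted forecasts of stochastic signals [6], [7] also bound the regret by a positive remainder. For other losses, a nonnegative regret is forced. A Bayesian mixture never has a smaller logarithmic loss than its best component, and the same holds for fixed-rate exponential weights under linear loss [8]. Limits on how negative the regret can be with varying rates are given in [9].

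Methods designed to improve on the best single model do exist. The switch distribution [10] exploits the "catch-up phenomenon," in which a larger model predicts better long before its accumulated loss shows it. Adaptively tuned convex combinations can beat both of two filters in steady state [11]. Optimized averages of nested regressions can beat selection in batch problems [12], [13]. These results do not concern the fixed rule of [1], for which we know of no previous result giving the sign or size of the regret on nested least-squares predictors. The accumulated errors themselves have been analyzed to first order by Wei [14] and Ing [15]. At fixed temperature, the effect studied here lies below that resolution.

Our proofs borrow several ideas. We use the mixability-gap decomposition of the regret [16] and the splitting of sequential error into batch error and a penalty [14]. Leung and Barron [17] showed by Stein's identity that the spread of the averaged estimators enters the batch risk of exponential weighting with a temperature-dependent coefficient. Meyer and Woodroofe [18] used the same identity to count the pieces of an isotonic fit. We also use the localization method of cube-root asymptotics [19], and Gaussian interpolation for Wiener chaos [22].

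## III. MAIN RESULTS

Let $x[t]$ be a zero-mean stationary Gaussian signal with reflection coefficients $\kappa_k\in(-1,1)$ and innovation variance $\sigma^2$, observed from time $0$. Fix $\delta>0$. The recursive least-squares (RLS) prediction $\hat x_k[t]$ uses the coefficients that attain

$$E_k(t)=\min_\theta\Big\{\delta\|\theta\|^2+\sum_{s=0}^{t-1}\Big(x[s]-\sum_{j=1}^k\theta_jx[s-j]\Big)^2\Big\},$$

with unobserved samples replaced by zeros. Its error is $e_k[t]=x[t]-\hat x_k[t]$.

We weight all orders $k\ge1$, with prior $w_k=1/(k(k+1))$, and bring lattice stage $k$ into use at time $\tau_k$. Let $K_t$ be the largest $k$ with $\tau_k\le t$, or $1$ if there is none. Then

$$l_n(k)=\sum_{t<n}e_{\min(k,K_t)}[t]^2,\qquad \mu_k[t]\propto w_ke^{-l_t(k)/2c},\qquad \hat x_u[t]=\sum_k\mu_k[t]\,\hat x_{\min(k,K_t)}[t].$$

Orders $k\ge K_t$ coincide through time $t$, so we treat them as the single order $K_t$ with prior mass $1/K_t$. Put $e_u=x-\hat x_u$ and $l_n(u)=\sum_{t<n}e_u[t]^2$. We consider two settings, in both of which $a>0$.

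- **(G)** $\kappa_k^2\sim ae^{-rk}$ and $\tau_k=\lceil e^{hk}\rceil$, where $0<h<r$.
- **(P)** $\kappa_k^2=ak^{-\alpha}(1+O(k^{-1/2}))$ and $\tau_k=\lceil k^g\rceil$, where $4<g<\alpha$.

*Theorem 1:* Under (G), for every fixed $c>0$,

$$\mathbb E\,\mathrm{Reg}_n=-2(c-\sigma^2)\frac{\ln n}{r}+o(\ln n).$$

Let $W$ be a two-sided standard Brownian motion, and let $V$ be the almost surely unique maximizer of $W(u)-u^2$ [19]. Its law is Chernoff's distribution, with $\mathbb EV^2=0.26355\ldots$ [21].

*Theorem 2:* Under (P), let $c>0$ be fixed, or let $c=\lambda\sigma^2\ln n$ with $\lambda>0$ fixed. Put $L_n=(1-g/\alpha)\ln n$ and $k_n=(an/L_n)^{1/\alpha}$. Then

$$\mathbb E\,\mathrm{Reg}_n=-2(c-\sigma^2)N_n+o(cN_n),\qquad N_n=6\,\mathbb EV^2\,(4\alpha^2k_nL_n)^{1/3}.$$

*Corollary 1:* In both settings, with $c$ fixed, $\mathbb E\,\mathrm{Reg}_n\to-\infty$ if $c>\sigma^2$, and $\mathbb E\,\mathrm{Reg}_n\to+\infty$ if $c<\sigma^2$.

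The peak of a Gaussian record of length $n$ is of order $\sqrt{\ln n}$, so the prescription $c=4A^2$ makes $c$ proportional to $\ln n$. Under (G), the gain is then of first order. For $q,\phi>0$, define a distribution $(p_i)$ on the integers, and two associated quantities, by

$$\frac{p_i}{p_{i-1}}=\exp\big(q(\phi e^{-ri}-1)\big),\qquad \Phi_q(\phi)=\sum_{i<0}p_i,\qquad J(q)=\int_0^\infty\Phi_q(\phi)^2d\phi. \tag{2}$$

*Theorem 3:* Under (G), let $c=\lambda\sigma^2\ln n$ and $q_0=(1-h/r)/(2\lambda)$. Then

$$\mathbb E\min_kl_n(k)-n\sigma^2\sim\frac{\sigma^2\ln^2n}{r}\Big[\frac12+\frac12\Big(1-\frac hr\Big)\Big],$$

$$\mathbb E\,l_n(u)-n\sigma^2\sim\frac{\sigma^2\ln^2n}{r}\Big[\frac12+\Big(1-\frac hr\Big)\int_0^1uJ(q_0u)\,du\Big].$$

Moreover, $0<J(q)<1$ for all $q$, and

$$J(q)\le\frac{q\,e^{2q}}{2(1-e^{q-r/2})^2}\qquad\text{for }q<r/2. \tag{3}$$

The limiting ratio of the two excess errors is thus always below one, and it tends to $1/(2-h/r)$ as $\lambda\to\infty$.

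The plan of the proofs is as follows. The expected gain at time $t$ is nearly $1-\sigma^2/c$ times the expected spread of the predictions being averaged. Lemmas 1 and 2 reduce this spread to a functional of a random walk indexed by the order. We then evaluate that functional in each setting.

### A. Preliminaries

Scale the signal so that $\sigma=1$. The letter $C$ denotes positive constants that may change from line to line. Define the gain

$$\Gamma[t]=-2c\ln\sum_k\mu_k[t]e^{-e_k[t]^2/2c}-e_u[t]^2 .$$

The logarithms telescope, giving

$$l_n(u)+\sum_{t<n}\Gamma[t]=-2c\ln\sum_kw_ke^{-l_n(k)/2c}. \tag{4}$$

Since $\min_kl_n(k)$ is attained at some $k\le K_n$,

$$0\le \mathrm{Reg}_n+\sum_{t<n}\Gamma[t]\le4c\ln(K_n+1). \tag{5}$$

Let $b_1[t],b_2[t],\ldots$ be the Gram–Schmidt orthonormalization of $x[t-1],x[t-2],\ldots$. Choose the signs so that $\beta_k=\mathbb E\,x[t]b_k[t]\ge0$. With $\varepsilon$ the innovation, the error of the ideal predictor of order $k$ is $f_k=\varepsilon+\sum_{j>k}\beta_jb_j$, and $\beta_k^2=\kappa_k^2\,\mathbb Ef_{k-1}^2$. Hence $\beta_k^2$ satisfies the same assumption as $\kappa_k^2$. Writing $\omega_k=k/\sqrt{\tau_k}$, we have in both settings

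$$\|f_{k-1}[t]-\varepsilon[t]\|_2+k\beta_k\le C\omega_k,\qquad \omega_k\le C. \tag{6}$$

By the Levinson recursion, the prediction-error filters have $\ell^1$ norm at most $\prod(1+|\kappa_j|)$. Their transfer functions have modulus at least $\prod(1-|\kappa_j|)$ on the closed unit disk. By Wiener's lemma, $f_k$ and $b_k$ are therefore obtained from $x$, and also from $\varepsilon$, by filters with uniformly bounded $\ell^1$ norms.

An event is *overwhelming* if it fails with probability $O(t^{-D})$ for every $D$, where $t$ is the current time. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le t^\epsilon Y$ is overwhelming for every $\epsilon>0$, uniformly in the indices. We use three facts repeatedly.

1. A polynomial $X$ of bounded degree in Gaussian variables satisfies $X\prec\|X\|_2$, by hypercontractivity [22].
2. Let $p,p'$ be centered and jointly stationary Gaussian, with $p'$ of bounded spectral density. Then $\operatorname{Var}\sum_{s<t}p[s]p'[s]\le Ct\,\mathbb Ep[0]^2$. Indeed, by Isserlis' formula this variance is at most twice the trace of the covariance matrix of $p$ times the norm of that of $p'$.
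3. We have $|\hat x_k[t]|\le\delta^{-1/2}\sum_{s<t}x[s]^2$ and $|\Gamma[t]|\le\max_ke_k[t]^2$. All moments of the quantities averaged below are thus polynomially bounded, and the complement of an overwhelming event contributes $O(t^{-D})$ to their expectations.

### B. Reduction to a Random Walk

Let $D_k=E_{k-1}-E_k$. The RLS time update is $E_k(s+1)-E_k(s)=e_k[s]^2/\rho_k[s]$, where $\rho_k[s]-1$ is the quadratic form of the current regressor in the inverse regularized Gram matrix. Put $\gamma_k=1-1/\rho_k$ and $P_k=\gamma_ke_k^2-\gamma_{k-1}e_{k-1}^2$. Then

$$\sum_{s=s_1}^{t-1}\big(e_{k-1}[s]^2-e_k[s]^2\big)=D_k(t)-D_k(s_1)-\sum_{s=s_1}^{t-1}P_k[s]. \tag{7}$$

Define

$$Z_k(t)=t^{-1/2}\sum_{s<t}\varepsilon[s]b_k[s],\qquad \zeta_k(t)=\sqrt t\,\beta_k+Z_k(t).$$

*Lemma 1:* Uniformly for $k\le K_t$,

$$\begin{aligned}
&\text{(a)}\quad D_k(t)=\zeta_k(t)^2+O_\prec\big((1+\sqrt t\beta_k)\omega_k\big),\\
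&\text{(b)}\quad \sqrt t\,(\hat x_k[t]-\hat x_{k-1}[t])=\zeta_k(t)b_k[t]+O_\prec\big((1+\sqrt t\beta_k)\omega_k\big),\\
&\text{(c)}\quad e_k[t]=\varepsilon[t]+O_\prec(\omega_k),\\
&\text{(d)}\quad tP_k[t]=\varepsilon[t]^2b_k[t]^2+O_\prec(\omega_k).
\end{aligned}$$

*Proof:* Regard $f_j$ and $b_j$, $j\le k$, as filters applied to $x$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of the criterion defining $E_k(t)$. On these filters, prewindowing and regularization make it differ from the stationary sum $\sum_{s<t}p[s]p'[s]$ by $O_\prec(k)$.

The matrix $\mathbf R=(\langle b_i,b_j\rangle)_{i,j\le k}$ therefore equals $tI$ plus entries that are $O_\prec(\sqrt t)$. Since $k\le Ct^{1/4}$, its eigenvalues exceed $t/2$ overwhelmingly. Also $\langle f_j,b_i\rangle\prec\sqrt t$ for $i\le j$.

Let $\tilde b_k$ be $b_k$ minus its $\langle\cdot,\cdot\rangle$-projection on $b_1,\ldots,b_{k-1}$. The vector of projection coefficients has norm $O_\prec(\sqrt{k/t})$. Using (6) and Fact 2,

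$$\tilde b_k[t]=b_k[t]+O_\prec(k/\sqrt t),\qquad B_k\triangleq\langle\tilde b_k,\tilde b_k\rangle=t+O_\prec(\sqrt t),$$

$$\Delta_k\triangleq\langle f_{k-1},\tilde b_k\rangle=\sqrt t\,\big(\zeta_k(t)+O_\prec(\omega_k)\big).$$

The exact order recursions are

$$D_k=\Delta_k^2/B_k,\qquad \hat x_k-\hat x_{k-1}=\Delta_k\tilde b_k[t]/B_k,\qquad \rho_k-\rho_{k-1}=\tilde b_k[t]^2/B_k .$$

The first two give (a) and (b). Part (c) follows from

$$e_k[t]=f_k[t]-\sum_{i,j\le k}b_i[t](\mathbf R^{-1})_{ij}\langle f_k,b_j\rangle, \tag{8}$$

in which the sum is $O_\prec(k/\sqrt t)$.

The third recursion gives $\gamma_k\prec k/t$ and $t(\gamma_k-\gamma_{k-1})=b_k[t]^2+O_\prec(\omega_k)$. By (b), $e_k-e_{k-1}\prec\beta_k+t^{-1/2}$. Substituting into $P_k=(\gamma_k-\gamma_{k-1})e_k^2+\gamma_{k-1}(e_k^2-e_{k-1}^2)$ and using (6) proves (d). ∎

Next, fix a sufficiently small $\eta>0$, depending only on $(r,h)$ or $(\alpha,g)$. Let $k^-$ be the largest $k$ with $t\beta_k^2\ge t^{2\eta}$. Let $k^+=K_t$ under (G), and $k^+=\lfloor t^{(1+2\eta)/\alpha}\rfloor$ under (P). We call $[k^-,k^+]$ the *window*. For small $\eta$ and large $t$,

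$$(k^+)^2\,\tau_{k^-}^{-1/2}\le t^{-4\eta}. \tag{9}$$

Under (P), this uses $g>4$, and we may also assume $\tau_{k^+}\le t^{1-\eta}$ and $k^-\ge t^{9\eta}$.

Let $\xi_k,Y_k$ be independent standard normal variables, and let $\vartheta_k=\sqrt{1-\tau_k/t}$. For $k^-<k\le k^+$, set

$$y_k=\sqrt{\tau_k}\beta_k+Y_k,\qquad z_k=\sqrt t\beta_k+\sqrt{\tau_k/t}\;Y_k+\vartheta_k\xi_k,\qquad X_k=z_k^2-y_k^2-\ln\frac t{\tau_k}.$$

Let $U$ be a walk with steps $U_k-U_{k-1}=X_k$. Let $\pi_k\propto w_ke^{U_k/2c}$ be the corresponding distribution on the window, and define

$$\nu_k=\sum_{j\ge k}\pi_j,\qquad G(t)=\mathbb E\sum_{k^-<k\le k^+}\nu_k(1-\nu_k)z_k^2 .$$

*Lemma 2:* For any fixed $c_0>0$, uniformly for $c_0\le c\le t^\eta$,

$$t\,\mathbb E\,\Gamma[t]=(1-1/c)\,G(t)+O\big(t^{-\eta}(G(t)+1)\big).$$

*Proof: Step 1 (loss differences).* The sequence $\varepsilon[s]^2b_k[s]^2$ has mean one and covariances that are summable uniformly in $k$. By Fact 1,

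$$\sum_{s=s_1}^{t-1}\frac{\varepsilon[s]^2b_k[s]^2}{s}=\ln\frac t{s_1}+O_\prec(s_1^{-1/2}).$$

For $k>k^-$, the time $\tau_k$ exceeds a fixed power of $t$, so Lemma 1 applies simultaneously at all times in $[\tau_k,t]$. Taking $s_1=\tau_k$ in (7) gives, for $k^-<k\le K_t$,

$$l_t(k-1)-l_t(k)=\zeta_k(t)^2-\zeta_k(\tau_k)^2-\ln(t/\tau_k)+O_\prec(t^\eta\omega_k). \tag{10}$$

By (9), the errors sum to $O_\prec(t^{-3\eta})$ over the window.

We also record the structure of the $Z_k$. Their summands are martingale differences, so

$$\mathbb EZ_j(s)Z_k(s')=\mathbf 1_{\{j=k\}}\sqrt{s/s'}\qquad(s\le s'). \tag{11}$$

Each $Z_k(s)$ is a quadratic form in $\varepsilon$. Its symmetric matrix has trace zero, Hilbert–Schmidt norm $1/\sqrt2$, and operator norm at most $C/\sqrt s$.

*Step 2 (orders outside the window).* For $2\le j\le k^-$, use (7) with $s_1=\max(\tau_j,\lceil t^{\eta/4}\rceil)$. By Fact 3, the losses before time $t^{\eta/4}$ total $O_\prec(t^{3\eta/4})$. Lemma 1 gives $D_j(s_1)\prec t^{\eta/4}$, $\sum P_j\prec1$, and $D_j(t)\ge t\beta_j^2/2-O_\prec(1)$. Thus, overwhelmingly,

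$$l_t(j-1)-l_t(j)\ge t\beta_j^2/2-t^\eta .$$

For large $t$, the right side is positive except at the finitely many $j$ with $\beta_j=0$. Hence $l_t(k)-l_t(k^-)\ge t^{2\eta}/4$ for all $k<k^-$.

Orders above the window occur only under (P). Let $k_*=\lfloor k^+/2\rfloor$ and $k^+<k\le K_t$, and sum (10) over $k_*<j\le k$. In this range $\zeta_j(t)^2=Z_j(t)^2+O_\prec(t^{-\eta})$. The fourth joint cumulants of the $Z_j(t)$ are $O(1/t)$ by the norm bounds above, so $\sum_j(Z_j(t)^2-1)\prec\sqrt k$. Also $\ln(t/\tau_j)\ge g\ln(k/j)-o(1)$, whose average over the range is at least $g(1-\ln2)-o(1)>1.2$. Hence, overwhelmingly, $l_t(k)-l_t(k_*)\ge k/20\ge t^{2\eta}/4$.

Since $c\le t^\eta$, the orders outside the window have total weight at most $\exp(-t^\eta/9)$ overwhelmingly. Their errors are $O_\prec(1)$, so they change the expressions below by only $O(t^{-D})$.

*Step 3 (gain and spread).* Let $d_k=\hat x_k[t]-\hat x_u[t]$ and $v=\sum_k\mu_kd_k^2$. Then $\sum_k\mu_kd_k=0$ and

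$$\Gamma[t]=-2c\ln\sum_k\mu_k\exp\frac{2e_ud_k-d_k^2}{2c}.$$

By Lemma 1(c) and (9), $d_k\prec t^{-4\eta}$ in the window, and $e_u=\varepsilon[t]+O_\prec(t^{-4\eta})$. Expansion to second order gives

$$\Gamma[t]=v\,(1-\varepsilon[t]^2/c)+O_\prec(t^{-4\eta}v+t^{-D}).$$

Because $\varepsilon[t]$ is independent of $v$,

$$\mathbb E\Gamma[t]=\big(1-1/c+O(t^{-3\eta})\big)\mathbb Ev+O(t^{-D}). \tag{12}$$

For vectors $z,y,b$ indexed by $(k^-,k^+]$, form $X$ and $\pi$ from $(z,y)$ as above, and let

$$Q(z,y,b)=\frac12\sum_{k,k'}\pi_k\pi_{k'}(S_k-S_{k'})^2,\qquad S_k=\sum_{k^-<j\le k}z_jb_j .$$

Evaluate $Q$ at $\Xi=(\zeta_k(t),\zeta_k(\tau_k),b_k[t])_k$. By (10), $\mu_k=\pi_k(1+O_\prec(t^{-3\eta}))$. By Lemma 1(b) and (9), $\sqrt t(\hat x_k-\hat x_{k^-})=S_k+O_\prec(t^{-3\eta})$. Therefore

$$tv=Q(\Xi)+O_\prec\big(t^{-3\eta}(Q(\Xi)+1)\big). \tag{13}$$

*Step 4 (Gaussian replacement).* Let $\Xi'$ be an independent Gaussian vector with the mean and covariance of $\Xi$. Linear and quadratic forms in $\varepsilon$ are uncorrelated. By (11), $\Xi'$ thus consists of the variables $z_k,y_k$ defined before the lemma, together with independent standard normal $b_k$. Averaging over these $b_k$ gives $\mathbb EQ(\Xi')=G(t)$.

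Let $\Xi^u$ have the same mean, and a centered part equal to $\sqrt u$ times that of $\Xi$ plus $\sqrt{1-u}$ times that of $\Xi'$. Put $T_{ij}=\nabla\Xi_i\cdot\nabla\Xi_j/\deg\Xi_i$, with gradients taken in $\varepsilon$. Gaussian integration by parts gives

$$\frac d{du}\mathbb EQ(\Xi^u)=\frac12\sum_{i,j}\mathbb E\big[(T_{ij}-\mathbb ET_{ij})\,\partial_i\partial_jQ(\Xi^u)\big]. \tag{14}$$

The norm bounds of Step 1 give $T_{ij}-\mathbb ET_{ij}\prec\tau_{k^-}^{-1/2}$. At $\Xi^u$, the first partial derivatives of $\ln\pi_k$ and $S_k$ are $O_\prec(t^\eta)$, and the second are $O_\prec(t^{2\eta})$. Hence $\partial_i\partial_jQ\prec t^{2\eta}(Q+1)$.

The sum in (14) has at most $9(k^+)^2$ terms. By (9), its absolute value is at most $t^{-\eta}(\mathbb EQ(\Xi^u)+1)$ for large $t$. Gronwall's inequality, (12), and (13) complete the proof. ∎

### C. Proof of Theorem 1

Let $t_k$ be the larger solution of $t\beta_k^2=\ln(t/\tau_k)$, and put $L=t_k\beta_k^2$. Then $L\sim(r-h)k$ and $t_{k+1}/t_k\to e^r$. Call $[\sqrt{t_{k-1}t_k},\sqrt{t_kt_{k+1}})$ *epoch $k$*. There are $(1+o(1))(\ln n)/r$ epochs before time $n$. Within epoch $k$, write $\phi=t/t_k$ and use the same $\xi_j,Y_j$ for all $t$. Note that $K_t=O(k)$.

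Let $\Lambda$ be the largest of the $|\xi_j|$ and $|Y_j|$ involved. We first discard the event $\Lambda>k^{1/4}$. If $t\beta_j^2\ge C(k+\Lambda^2)$, all steps up to $j$ are positive and $X_j\ge t\beta_j^2/2$. Then $1-\nu_j\le Ck^2e^{-t\beta_j^2/4c}$, so the $j$th term of $\sum\nu_j(1-\nu_j)z_j^2$ is at most $Ck^2c$. Every other term is at most $C(k+\Lambda^2)$. Since $\mathbb P(\Lambda>k^{1/4})\le Cke^{-\sqrt k/2}$, that event contributes $o(1)$ to $G(t)$ whenever $c=O(k)$.

On $\Lambda\le k^{1/4}$, uniformly over the window and the epoch,

$$X_{k+i}=L\phi e^{-ri}(1+o(1))-L+hi+o(L). \tag{15}$$

Here $|\ln\phi|\le r/2+o(1)$ and $hi\le L+O(1)$. It follows that, for $i\ge1$,

$$X_{k-i}\ge Le^{ri}/C,\qquad U_{k+i}-U_k\le-Li/C. \tag{16}$$

For $i\le\sqrt L$, the second bound holds step by step. For larger $i$, the exponential terms sum to $O(L)$, while $\sum_{j\le i}(L-hj)\ge(1/2-o(1))Li$.

Now let $c$ be fixed. By (16), the orders other than $k-1$ and $k$ have total weight at most $e^{-k/C}$, and the terms with $j\ne k$ sum to $o(1)$. Up to an error $e^{-k/C}$, $\nu_k$ equals the function $\nu$ given by

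$$\ln\frac\nu{1-\nu}=\frac{X_k}{2c}+\ln\frac{w_k}{w_{k-1}}.$$

Differentiating the definition of $X_k$ gives $dX_k/d\ln t=(1+o(1))z_k^2$. By (15), $\nu$ rises from $o(1)$ to $1-o(1)$ during the epoch. Hence

$$\int\nu(1-\nu)z_k^2\,\frac{dt}t=(1+o(1))\,2c\int d\nu=2c+o(1).$$

The function $\nu(1-\nu)z_k^2$ and its derivative in $\ln t$ are polynomially bounded in $k$, while $t$ is exponential in $k$. We may therefore replace the integral by a sum over integers. Each epoch contributes $2c+o(1)$ to $\sum_tG(t)/t$, and the last, incomplete epoch contributes $O(1)$. Lemma 2 and (5) give the theorem. ∎

### D. Proof of Theorem 2

Let $t\to\infty$ with $c_0\le c\le t^\eta$, and now put $L=(1-g/\alpha)\ln t$. The steps $X_k$ are independent, with

$$\mathbb EX_k=(t-\tau_k)\beta_k^2-\ln(t/\tau_k),\qquad X_k-\mathbb EX_k=2\sqrt t\beta_k\xi_k+O_{L^2}(1). \tag{17}$$

The function $\psi(k)=a(t-k^g)k^{-\alpha}-\ln(t/k^g)$ has a zero asymptotic to $(at/L)^{1/\alpha}$. Let $k_0$ be the nearest integer, and normalize $U_{k_0}=0$. On $I=[k_0/2,2k_0]$,

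$$\mathbb EX_k=\psi(k)+O(Lk_0^{-1/2}),\qquad \psi'(k)=-(1+o(1))\frac{\alpha L}{k_0}\Big(\frac k{k_0}\Big)^{-\alpha-1}.$$

Choose a width $m$ and a height $H$ that balance noise against drift, so that $H=2\sqrt{Lm}=\alpha Lm^2/(2k_0)$:

$$m=(4k_0/\alpha)^{2/3}L^{-1/3},\qquad H=2(4k_0L/\alpha)^{1/3}.$$

Write $k=k_0+um$. Since $Lk_0^{-1/2}m=o(H)$, we have $\mathbb EU_k/H\to-u^2$ uniformly for bounded $u$. Also $\mathbb EU_k\le-Hu^2/C$ when $k\in I$ and $|u|\ge1$.

We now use Stein's identity to express $G(t)$ on this scale. Put $\bar\nu_k=\nu_k-\mathbf 1_{\{k\le k_0\}}$. Since $\partial\nu_k/\partial\xi_k=\vartheta_kz_k\nu_k(1-\nu_k)/c$,

$$\mathbb E[\xi_kz_k\bar\nu_k]=\vartheta_k\mathbb E\bar\nu_k+\frac{\vartheta_k}c\,\mathbb E[\nu_k(1-\nu_k)z_k^2].$$

Let $R$ be the walk with $R_{k_0}=0$ and independent centered steps

$$R_k-R_{k-1}=\xi_kz_k/\vartheta_k-1=\sqrt t\beta_k\xi_k+O_{L^2}(1).$$

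Summing over $k$ gives the exact identity

$$G(t)=c\;\mathbb E\sum_k\pi_kR_k. \tag{18}$$

The $O_{L^2}(1)$ terms in the steps of $U$ and $R$ are centered and independent across $k$. Their maximal partial sums over $O(m)$ steps are therefore $O_{L^2}(\sqrt m)=o(H)$. The remaining noise is Gaussian, with $t\beta_k^2\sim L$. Consequently, in the uniform topology on compact sets of $u$,

$$(U_k/H,\ 2R_k/H)\ \Rightarrow\ (W(u)-u^2,\ W(u)). \tag{19}$$

To take expectations, we must control distant orders. In the window, $\mathbb EX_k\ge t\beta_k^2/2$ to the left of $I$, and $\mathbb EX_k\le-L/4$ to its right. Outside $I$, therefore, $-\mathbb EU_k\ge\max(k_0,\operatorname{Var}U_k)/C$. By Fact 1, $U_k\le-k_0/C$ there overwhelmingly, and these orders contribute $o(1)$ to (18).

Inside $I$, consider a shell $y\le|u|<2y$ with $y\ge1$. Kolmogorov's and Doob's inequalities give

$$\mathbb P\Big(\max_{\rm shell}U_k>-Hy^2/C\Big)\le Cy^{-3},\qquad \mathbb E\max_{\rm shell}R_k^2\le CH^2y .$$

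Off the event in the first bound, the shell has superpolynomially small weight, because $H\ge t^{3\eta}$. Apply the Cauchy–Schwarz inequality and sum over dyadic shells. The orders with $|u|\ge y$ then have expected weight $O(y^{-3})+o(1)$, and contribute $O(1/y)+o(1)$ to $\mathbb E\sum\pi_k|R_k|/H$.

Since $H/(c\ln t)\to\infty$, the distribution $\pi$ concentrates on orders at which $U$ is within $o(H)$ of its maximum. By (19), the tail bounds, and the uniqueness of $V$,

$$\frac2H\sum_k\pi_kR_k\Rightarrow W(V).$$

These variables are uniformly integrable: the part with $|u|<y$ is bounded in $L^2$ for each $y$, and the remainder is small in $L^1$. Their means therefore converge.

It remains to use the known identity $\mathbb EW(V)=4\,\mathbb EV^2$ [20]. To recall its proof, Brownian scaling gives $\mathbb E\max_u(sW(u)-u^2)=s^{4/3}\,\mathbb E[W(V)-V^2]$. Differentiating at $s=1$ gives $\mathbb EW(V)=\frac43\mathbb E[W(V)-V^2]$, as required. We conclude that, uniformly in $c$,

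$$G(t)\sim2cH\,\mathbb EV^2=4c\,\mathbb EV^2\,(4k_0L/\alpha)^{1/3}.$$

The right side is regularly varying in $t$ with index $1/(3\alpha)$. Hence $\sum_{t<n}G(t)/t\sim3\alpha G(n)\sim2cN_n$, the sum being over $t\ge c^{1/\eta}$. By Fact 3, earlier times contribute at most a power of $\ln n$ to $\sum\mathbb E\Gamma[t]$. Lemma 2 and (5) complete the proof. ∎

The constant agrees with the handover picture, although the proof does not use that picture. The concave majorant of $W(u)-u^2$ has on average $8\,\mathbb EV^2\approx2.108$ vertices per unit length [20]. The center $k_0$ advances by $k_0/(\alpha m)$ such units per unit of $\ln t$. The product of these two rates integrates asymptotically to $N_n$.

### E. Proof of Theorem 3

*The function $J$.* The distribution in (2) has normalizing sum

$$\mathcal S(\phi)=\sum_i\exp\Big(-qi-\frac{q\phi e^{-ri}}{e^r-1}\Big).$$

Shifting the index gives $\mathcal S(e^r\phi)=e^{-q}\mathcal S(\phi)$, and differentiating gives

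$$-\frac{d\ln\mathcal S}{d\ln\phi}=q\sum_i\phi e^{-ri}\,\Phi_q(\phi e^{-ri}).$$

Integrating over an interval of length $r$ in $\ln\phi$ shows that $\int_0^\infty\Phi_q\,d\phi=1$. Since $0<\Phi_q<1$, we have $0<J<1$.

For $i\ge0$, $p_i\ge p_0e^{-qi}$, so $p_0\le q$. Thus

$$\Phi_q(\phi)\le q\sum_{i\ge1}\exp\big(qi-q\phi e^{r(i-1)}\big).$$

Minkowski's inequality in $L^2(d\phi)$ yields (3).

*The best order.* Let $l_n(\infty)$ be the loss of always using order $K_t$. Under (G), $K_t\prec1$ and $\|f_{K_t}-\varepsilon\|_2\le Ct^{-r/2h}$. Since $r>h$, (8) gives, for small $\eta$,

$$\sqrt t\,(\varepsilon[t]-e_{K_t}[t])=\sum_{j\le K_t}Z_j(t)b_j[t]+O_\prec(t^{-\eta}).$$

Applying (14) to the square of this sum shows that its second moment is $K_t+o(1)$. The left side is determined by the past and is independent of $\varepsilon[t]$. Hence

$$\mathbb E\,l_n(\infty)-n\sim\sum_{1\le t<n}\frac{K_t}t\sim\frac{\ln^2n}{2h}. \tag{20}$$

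By Step 2 of Lemma 2, the best order at time $n$ lies in the window overwhelmingly. In (10), use

$$n\beta_j^2/2-Z_j(n)^2\le\zeta_j(n)^2\le2n\beta_j^2+2Z_j(n)^2,\qquad \mathbb E\sum_j\big(Z_j(n)^2+\zeta_j(\tau_j)^2\big)=O(\ln n).$$

For $C=1/2$ and for $C=2$, the sum $\sum_{k<j\le K_n}(\ln(n/\tau_j)-Cn\beta_j^2)$ is maximized at $k=(\ln n)/r+O(\ln\ln n)$. It follows that

$$\mathbb E\Big[l_n(\infty)-\min_kl_n(k)\Big]\sim\frac h2\Big(\frac1h-\frac1r\Big)^2\ln^2n .$$

Subtracting this from (20) proves the first formula.

*The early gain.* Fix $\epsilon>0$ and let $t_0=\lceil n^\epsilon\rceil$. By (4), (20), and $\mathbb E\,l_{t_0}(u)\ge t_0$,

$$\sum_{t<t_0}\mathbb E\Gamma[t]\le\mathbb E\,l_{t_0}(\infty)-t_0+2c\ln K_{t_0}\le(C\epsilon^2+o(1))\ln^2n .$$

This sum is also at least $-O(1)$. For $t\ge c^{1/\eta}$, that follows from Lemma 2. For smaller $t$, we use the concavity argument of [1], by which $\Gamma[t]\ge0$ whenever $\max_ke_k[t]^2\le c$. By Lemma 1(c) and Fact 3, every fixed moment of $\max_ke_k[t]^2$ is $O(t+1)$. Thus $\mathbb E\Gamma[t]\ge-O((t+1)c^{-D})$ for every $D$, and these terms sum to $o(1)$.

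*The later gain.* In the epochs between $t_0$ and $n$, with $L$ as in the proof of Theorem 1, $q=L/2c$ is bounded above and away from zero. By (15), with the tails dominated through (16),

$$1-\nu_{k+i}=\Phi_q(\phi e^{-ri})+o(1)$$

for each fixed $i$. The same domination gives, uniformly over these epochs,

$$G(t)/L=\sum_i\phi e^{-ri}\,\Phi_q(\phi e^{-ri})\big(1-\Phi_q(\phi e^{-ri})\big)+o(1).$$

Epoch $k$ therefore contributes

$$L\int_0^\infty\Phi_q(1-\Phi_q)\,d\phi+o(L)=L(1-J(q))+o(L)$$

to $\sum_tG(t)/t$. If $k=u(\ln n)/r$, then $L\sim(1-h/r)u\ln n$ and $q\sim q_0u$. Summing over epochs, applying Lemma 2, and letting $\epsilon\to0$ gives

$$\sum_{t<n}\mathbb E\Gamma[t]\sim\frac{\ln^2n}r\Big(1-\frac hr\Big)\int_0^1u\big(1-J(q_0u)\big)\,du .$$

The right side of (5) is $O(\ln n\ln\ln n)$, so the second formula follows from the first. ∎

## IV. ALGORITHMIC ISSUES

The gain requires no new computation. The algorithm is that of [1], with a prior on all the integers and a schedule for admitting stages. A least-squares lattice with $K_n$ stages, whose $k$th output is ignored until time $\tau_k$, implements it in $O(nK_n)$ operations. The schedule applies equally to the competing fixed orders, so they too are spared the cost of fitting many coefficients to very few samples.

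The results do bear on the choice of $c$. Bound (1) recommends the smallest $c$ for which it is valid, and a Gaussian likelihood suggests $c=\sigma^2$. For the signals considered here, $c=\sigma^2$ is exactly the value at which the leading gain vanishes. Of any two fixed temperatures, the higher one eventually has the smaller expected error. Theorem 3 shows that the conservative choice $c=4A^2$ recovers much of the catch-up loss described in [10], without a switching mechanism.

## V. EXAMPLES

The following examples evaluate the asymptotic formulas and are not simulations.

First, let $x[t]=\varepsilon[t]+\theta\varepsilon[t-1]$, with unit innovation variance and $0<|\theta|<1$. Then $|\kappa_k|=|\theta|^k(1-\theta^2)/(1-\theta^{2k+2})$, so (G) holds with $r=2\ln(1/|\theta|)$. For fixed $c\ne1$ and any $h<r$,

$$\mathbb E\,\mathrm{Reg}_n\sim-(c-1)\frac{\ln n}{\ln(1/|\theta|)} .$$

Now take $\theta=1/2$ and $h=r/10$. The squared peak of the record is asymptotic to $2.5\ln n$, so $c=4A^2$ corresponds to $\lambda=10$ and $q_0=0.045$. By (3), $J(q)\le2.5q$ for $q\le q_0$. The bracket in Theorem 3 is then at most $0.534$ for the weighted predictor, against $0.95$ for the best order. The weighted predictor asymptotically incurs less than $57\%$ of the excess error of the order chosen in hindsight.

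Finally, let $\kappa_k=(k+1)^{-3}$ and $\tau_k=k^5$. Theorem 2 applies with $\alpha=6$ and $a=1$. For fixed $c\ne\sigma^2$, with the constant rounded,

$$\mathbb E\,\mathrm{Reg}_n\sim-10.08\,(c-\sigma^2)\,n^{1/18}(\ln n)^{5/18}.$$

## VI. CONCLUDING REMARKS

For the signals studied here, model order weighting at any temperature above $\sigma^2$ beats the best order in hindsight by an unbounded expected margin. The margin is logarithmic for geometric decay and polynomial for power-law decay. At the temperature prescribed in [1], and with geometric decay, it is a constant fraction of the total excess error.

The theorems concern expectations and Gaussian signals of infinite order. They identify a mechanism for the behavior seen in [1], but they do not cover its fourth-order example or its equalizer. The condition $\alpha>4$ comes from our perturbation estimates, and we have no reason to think that it is necessary. Formally setting $c=0$ suggests that predictive least-squares selection loses $2\sigma^2$ per handover. Our expansion does not apply in that case, and we leave it open.
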